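\documentclass{amsart}
\title{A war-like card game with nontransitive decks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage}

\renewcommand{\phi}{\varphi}
\newcommand{\strong}[1]{\textbf{#1}}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem*{mainlemma}{Main Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{splittinglemma}{Splitting Lemma}
\newtheorem*{chainlemma}{Chain Lemma}
\newtheorem*{bargainlemma}{Bargain Lemma}
\newtheorem*{recyclinglemma}{Recycling Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{problem*}{Problem}

\begin{document}

\begin{abstract}
  Answering a question from Winkler's ``Mathematical Mind-Benders'',
  Alexeev and Tsimerman found a threshold at the golden ratio $\phi$ in
  the card game Peer Pressure.  When a large linearly ordered deck is
  dealt at random in a fixed ratio $r:1$, with $r\ge1$, the probability
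  that the favored player has a winning strategy tends to zero if
  $r<\phi$ and to one if $r>\phi$.  We determine how far this extends to
  decks ranked by an arbitrary tournament, as in rock--paper--scissors.

  No sequence of decks lowers the threshold, and it stays at $\phi$
  exactly when all but $o(n)$ of the $n$ cards are linearly ordered.
  More precisely, if the largest linearly ordered set has $(\tau+o(1))n$
  cards, then the limiting probability is zero for
  $r<\max\{\phi+(1-\tau)/100,\ \tau^{-1/3}/30\}$ and one for
  $r>\phi/\tau$.  The second bound is best possible for every $\tau>0$,
  and when $\tau=0$ no fixed ratio suffices.
\end{abstract}
\maketitle

\section*{Introduction}

Peer Pressure is played by Alice and Bob, who share a deck of $n$ cards
and can see both hands.  In each \emph{battle} they choose one card
each, at the same time.  The winning card leaves the game and the losing
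card joins the winner's hand.  Thus the winner's hand keeps its size and
the loser's shrinks by one.  A player whose hand becomes empty has lost.
A \emph{winning strategy} is one that wins with certainty, whatever the
opponent does.

In the original game~\cite{Winkler} the cards are numbered and the higher
number wins.  Alexeev and Tsimerman~\cite{AT} proved that a player with
more than $\phi=\frac{1+\sqrt5}{2}$ times as many cards as her opponent
then has a winning strategy, and that for a large random deal no smaller
factor will do.  The rules, however, only ask which of two cards wins.
So let a \emph{deck} be any tournament: for any two cards $x$ and $y$,
either $x$ beats $y$, written $x\to y$, or $y$ beats $x$.  A
\emph{chain} is a set of cards that is linearly ordered by this
relation, and a \emph{triangle} consists of three cards with
$x\to y\to z\to x$.  A set is a chain exactly when it contains no
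triangle.

Triangles can spoil a large hand.  For instance, we will see that nine
cards forming three triangles have no winning strategy against five
cards that beat them all, although $9/5>\phi$.  To exploit this in an
arbitrary deck, we reduce to three kinds of subdeck.

\begin{definition*}
  A \emph{row} is a chain $X=(x_1,\dots,x_N)$, listed in increasing or
  in decreasing order.  A \emph{pattern of order $N$} is one of the
  following unions of disjoint rows.
  \begin{itemize}
  \item A \emph{wheel} has rows $X,Y,Z$, with
    $x_i\to y_j\to z_k\to x_i$ for all $i,j,k$.
  \item A \emph{tower} has rows $X,Y,Z$, with
    $x_i\to y_i\to z_i\to x_i$ for all $i$, and every card beats all
    cards of smaller index.
  \item A \emph{ladder} has rows $X,Y$, with $x_i\to y_j$ for $i\ne j$
    and $y_i\to x_i$ for all $i$.
  \end{itemize}
\end{definition*}

\begin{mainlemma}
  For every $N$ there is a $K(N)$ such that every deck can be
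  partitioned into one chain, some patterns of order $N$, and at most
  $K(N)$ other cards.
\end{mainlemma}

Each pattern turns out to favor the weaker player, and this leads to our
main result.

\begin{definition*}
  Consider a sequence of decks whose sizes $n$ tend to infinity.  In a
  \emph{deal at ratio $r$}, each card independently goes to Alice with
  probability $p=r/(r+1)$ and to Bob with probability $q=1/(r+1)$.
  Following~\cite{AT}, an event occurs \emph{generically} if its
  probability tends to one along the sequence.
\end{definition*}

\begin{maintheorem}
  Suppose that the longest chain has $(\tau+o(1))n$ cards and that the
  deal is at a fixed ratio $r\ge1$.
  \begin{enumerate}
  \item If
    \[
      r<\max\left\{\phi+\frac{1-\tau}{100},\ \frac{\tau^{-1/3}}{30}\right\},
    \]
    then generically neither player has a winning strategy.  For
    $\tau=0$ this includes every $r$.
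  \item If $\tau>0$ and $r>\phi/\tau$, then generically Alice has a
    winning strategy.
  \end{enumerate}
  For each $0<\tau\le1$, there are such decks for which the conclusion
  of (1) holds whenever $1\le r<\phi/\tau$.  For $\tau=k^{-2}$ with
  $k\ge2$ an integer, there are also such decks for which the conclusion
  of (2) holds whenever $r>2\tau^{-1/2}$.
\end{maintheorem}

Every sequence of decks has a subsequence along which $\tau$ exists, so
we obtain the exact scope of the golden ratio theorem.

\begin{corollary*}
  Take any sequence of decks with $n\to\infty$, and let $w$ be the size
  of the longest chain.
  \begin{itemize}
  \item At every fixed ratio $1\le r<\phi$, generically neither player
    has a winning strategy.
  \item Alice generically has a winning strategy at every fixed ratio
    $r>\phi$ if and only if $w/n\to1$.
  \item She generically has one at some fixed ratio if and only if
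    $\liminf w/n>0$.
  \end{itemize}
\end{corollary*}

As $\tau\to1$, the bounds in (1) and (2) both exceed $\phi$ by an amount
of order $1-\tau$, so (1) has the right order there.  For small $\tau$
we leave a gap between the exponents $1/3$ and $1/2$.

We know of no earlier work on the game with nontransitive decks.  From
\cite{AT} we take the idea of splitting a position into separate games,
the device of playing each interval of a chain against the one below it,
and the Chain Lemma, whose hypotheses we weaken.  Fox and
Sudakov~\cite{FS} showed that wheels are unavoidable in large
tournaments that need $\varepsilon n^2$ edge reversals to become
transitive.  That is not enough here, since a tower or a ladder needs at
most $N$ reversals.  Our proof of the Main Lemma is a Ramsey argument of
the kind that Boudabbous and Pouzet~\cite{BP} used for infinite
tournaments.  The Recycling Lemma is related to eternal domination, as
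we explain before stating it.

\section*{Proofs}

To rule out a winning strategy for Alice, we let Bob see her card before
he chooses his.

\begin{definition*}
  Let $A$ and $B$ be disjoint sets of cards, held by Alice and Bob
  respectively.  We say that $B$ \emph{defeats} $A$ if Bob, choosing
  second in every battle, can ensure that he has a card whenever Alice
  has one.
\end{definition*}

Each battle removes a card, so the game then ends with Alice's hand
empty.  In the simultaneous game, if Bob plays at random, he makes all
the right replies with positive probability.  Hence Alice has no winning
strategy when $B$ defeats $A$.  Note also that $B$ defeats $A$ if Bob
has a winning strategy.

\begin{splittinglemma}
  Suppose that $A_1,B_1,\dots,A_k,B_k$ are disjoint and each $B_i$
  defeats $A_i$.  If $A\subseteq\bigcup A_i$ and $B\supseteq\bigcup B_i$
  are disjoint, then $B$ defeats $A$.
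\end{splittinglemma}
\begin{proof}
  Bob keeps track of $k$ games, imagining that Alice starts with all of
  $A_i$ in the $i$th, and he ignores his extra cards.  Each card she
  plays belongs to one of these games.  He replies in that game, and the
  card that changes hands stays in it.
\end{proof}

The next statement is the Main Lemma of~\cite{AT}, except that only one
of the two hands needs to be ordered.

\begin{chainlemma}
  In any deck, a player whose opponent has $v$ cards has a winning
  strategy in each of the following cases.
  \begin{enumerate}
  \item[(a)] She holds a chain of $u>\phi v$ cards.
  \item[(b)] His cards form a chain, and she holds $u>v/\phi$ cards,
    each of which beats all of his.
  \end{enumerate}
  In particular, any two cards defeat any one card.
\end{chainlemma}
\begin{proof}
  \strong{She holds a long chain.}  We use induction on $v$, the case
  $v=0$ being trivial.  She plays the $u$ cards of her chain once each,
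  from lowest to highest.  Suppose that her opponent survives this pass.
  He plays each of his original cards at most once, so in at least $u-v$
  battles he plays a card captured earlier in the pass.  Such a card
  loses and returns to her.  She therefore ends the pass with a chain of
  at least $u-v$ cards, against at most $2v-u<v$ cards.  Induction
  applies because
  \[
    (u-v)-\phi(2v-u)=\phi^2(u-\phi v)>0.
  \]

  \strong{He holds a low chain.}  She plays her $u$ cards once each and
  wins every battle.  If he survives, she has captured a chain of $u$
  cards and he has $v-u<u/\phi$ left, so (a) applies.
\end{proof}

In a chain, then, a high card of Bob's accounts for about $\phi$ cards of
Alice's.  The following positions will let him do better inside a
pattern.

\begin{bargainlemma}
  Bob's hand defeats Alice's in each of the following positions.
  \begin{enumerate}
  \item[(a)] Alice has three cards and Bob has two.  One of his beats
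    all three of hers, and the other beats at least two.
  \item[(b)] In a wheel, Alice has two cards of $X$, two of $Y$ and one
    of $Z$.  Bob has one card in each row, higher than her cards in that
    row.
  \item[(c)] Alice has three disjoint triangles, and Bob has five cards
    that beat all nine of hers.
  \item[(d)] Alice has $s$ pairs $\{x_i,y_i\}$ from a ladder, and Bob
    has $s+1$ cards that beat all $2s$ of hers.
  \end{enumerate}
\end{bargainlemma}
\begin{proof}
  We say that Bob \emph{reserves} a card for one of Alice's that it
  beats if he treats these two cards as a separate game.

  \strong{Two against three.}  Let $g$ be the card that beats all three
  and let $h$ be the other.  If $h$ beats Alice's first card, Bob plays
  $h$ and then $g$.  Otherwise he plays $g$ and then $h$.  He wins both
  battles and has two cards against one.

  \strong{Three against five.}  Call Bob's cards $x^*,y^*,z^*$.  Each
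  beats Alice's cards in its own row and in the next row around the
  wheel.  Bob responds to her first card as follows, where her cards are
  named by their rows.
  \begin{center}
    \begin{tabular}{c|c|l|c|l}
      She plays & He plays & He reserves & Her other cards
        & His other cards\\ \hline
      $X$ & $z^*$ & $y^*$ for her $Z$ & $X,Y,Y$
        & $x^*$, the captured $X$\\
      $Y$ & $y^*$ & the captured $Y$ for her $Z$ & $X,X,Y$
        & $x^*,z^*$\\
      $Z$ & $z^*$ & the captured $Z$ for one $X$ & $X,Y,Y$
        & $x^*,y^*$
    \end{tabular}
  \end{center}
  In each case the last two columns form position (a), with $g=x^*$.

  \strong{Five against nine.}  Bob answers with one of his five high
  cards unless he has a card reserved for the one Alice plays.  When he
  captures the first card played from a triangle, he reserves it for the
  card of that triangle that it beats.  Each triangle thus uses up at
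  most two high cards.  By the time all five are spent, Alice has played
  from all three triangles and Bob has made three reservations.  Apart
  from those separate games, she has $9-5-3=1$ card and he has $5-3=2$.

  \strong{Pairs in a ladder.}  Bob puts one high card in a pool.  He
  uses the other $s$ to capture the first card played from each pair.
  If that card is $y_i$, he reserves it for $x_i$.  If it is $x_i$, he
  adds it to the pool and calls $y_i$ \emph{pending} until it is played.
  He answers pending cards from the pool, and makes no further use of
  them.  The pool always has one more card than there are pending cards.
  So when a pending $y_i$ is played, the pool has at least two cards,
  and any of them other than $x_i$ beats $y_i$.
\end{proof}

When Alice has no long chain, Bob can win nearly all his battles with
cards captured from her.  Winning every battle is essentially the
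defender's task in \emph{eternal domination}, where each attacked vertex
of a graph must be occupied by a guard from a neighboring vertex.  In a
tournament whose longest chain has size $w$, it is known that
$\binom{w+1}{2}$ guards suffice: see \cite[Theorem~4]{BJK}, which adapts
a theorem of Klostermeyer and MacGillivray~\cite{KM}.  That bound says
nothing once $w$ is much larger than $\sqrt n$.  We borrow the idea,
found in~\cite{KM} and in Felsner's on-line chain
partitions~\cite{Felsner}, of sorting the defenders into groups that are
forced to be small, and we add a count of the battles played.

\begin{recyclinglemma}
  Suppose that $A$ has at most $a$ cards and contains no chain of more
  than $w$ cards.  If each card of $A$ is beaten by at least
  $\sqrt{2aw}$ cards of a disjoint set $B$, then $B$ defeats $A$.
\end{recyclinglemma}
\begin{proof}
  Bob will win every battle, and he gives each captured card a positive
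  integer \emph{level}.  When Alice plays $x$, let $j\ge1$ be least such
  that $x$ beats every card of level $j$ now in his hand.  (An empty
  level qualifies.)  If $j>1$, he holds a card of level $j-1$ that beats
  $x$, and he plays it.  If $j=1$, he plays an unused card of $B$ that
  beats $x$.  In both cases $x$ gets level $j$.  The cards of any one
  level in his hand always form a chain, so there are at most $w$ of
  them.

  We must check that the card of $B$ exists.  Suppose that $j=1$ occurs
  for the $t$th time.  Counting $x$, Bob then has $t$ cards with levels.
  Each battle raises the sum of these levels by one, so
  \[
    a\ \ge\ \sum_{i=1}^t\lceil i/w\rceil\ >\ \frac{t^2}{2w}.
  \]
  He has therefore used only $t-1<\sqrt{2aw}$ cards of $B$, and one that
  beats $x$ remains.
\end{proof}

We turn to the structure of the deck.

\begin{mainlemma}[redux]
  For every $N$ there is a $K(N)$ such that every deck can be
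  partitioned into one chain, some patterns of order $N$, and at most
  $K(N)$ other cards.
\end{mainlemma}
\begin{proof}
  By Ramsey's theorem, there is an $R$ such that every coloring of the
  pairs from an $R$-element set with $2^9$ colors has a monochromatic
  subset of size $3N$.  We claim that any $R$ disjoint triangles contain
  a pattern of order $N$.  Given the claim, remove patterns from the
  deck for as long as possible, and then remove triangles for as long as
  possible.  Fewer than $R$ triangles are removed and what remains is a
  chain, so we may take $K(N)=3R$.

  To prove the claim, label the triangles $x_i\to y_i\to z_i\to x_i$.
  Color each pair $i<j$ by the results of the nine battles between
  triangle $i$ and triangle $j$.  Keep a monochromatic set of $3N$
  triangles, and renumber them in order.  Each of $X,Y,Z$ is now a row.
  For each of the pairs $(U,V)=(X,Y),(Y,Z),(Z,X)$ and for $i\ne j$, the
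  relation $u_i\to v_j$ holds never, always, exactly when $i>j$, or
  exactly when $i<j$.

  \strong{Some relation never holds.}  Then $v_j\to u_i$ for all
  $i\ne j$, while $u_i\to v_i$.  The rows $V,U$ form a ladder, and we
  keep $N$ of its indices.

  \strong{All three relations are given by the same inequality.}
  Reversing the numbering if necessary, we may assume that the larger
  index wins between different rows.  If it also wins within each row,
  we have a tower.  Otherwise $u_1\to u_3$ in some row $U$, and for any
  other row $V$ we get the triangle $u_1\to u_3\to v_2\to u_1$.

  \strong{The remaining case.}  For each of the three relations we can
  choose an inequality, $<$ or $>$, under which it holds, without making
  the same choice three times.  The three resulting conditions on
  $(i,j)$, $(j,k)$ and $(k,i)$ are then consistent.  So there are
  distinct $i,j,k$ with $x_i\to y_j\to z_k\to x_i$.

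  Unless we have found a ladder or a tower, we thus have a triangle with
  three distinct indices.  Replace its cards of smallest, middle and
  largest index by the first, middle and last $N$ cards of their
  respective rows.  The result of a battle depends only on the rows and
  the order of the indices, so these $3N$ cards form a wheel.
\end{proof}

We now combine these lemmas.

\begin{maintheorem}[redux]
  Suppose that the longest chain has $(\tau+o(1))n$ cards and that the
  deal is at a fixed ratio $r\ge1$.
  \begin{enumerate}
  \item If $r<\max\{\phi+(1-\tau)/100,\ \tau^{-1/3}/30\}$, then
    generically neither player has a winning strategy.  For $\tau=0$
    this includes every $r$.
  \item If $\tau>0$ and $r>\phi/\tau$, then generically Alice has a
    winning strategy.
  \end{enumerate}
  For each $0<\tau\le1$, there are such decks for which the conclusion
  of (1) holds whenever $1\le r<\phi/\tau$.  For $\tau=k^{-2}$ with
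  $k\ge2$ an integer, there are also such decks for which the conclusion
  of (2) holds whenever $r>2\tau^{-1/2}$.
\end{maintheorem}
\begin{proof}
  Part (2) follows from the Chain Lemma.  Generically Alice receives
  $(p\tau+o(1))n$ cards of a longest chain, Bob receives $(q+o(1))n$
  cards in all, and $p\tau>\phi q$.

  For (1), we show that Bob's hand generically defeats Alice's.  We do
  this first for every ratio $0<r<\phi$.  Applied with the players
  exchanged and the ratio inverted, that case shows that Bob generically
  has no winning strategy when $r\ge1$.  Throughout, we assign cards to
  disjoint games and combine these by the Splitting Lemma.  We use
  Hoeffding's inequality, which says that a sum of $m$ independent
  indicator variables differs from its mean by more than $t$ with
  probability at most $2e^{-2t^2/m}$.

  \strong{Cutting the deck into blocks.}  Let $m$ be a multiple of $360$
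  and put $N=m^2$.  Let $m$ tend to infinity with $n$, so slowly that
  $K(N)+N=o(n)$.  Apply the Main Lemma, and cut its chain into rows of
  $N$ cards, with fewer than $N$ left over.  Call these rows and the
  patterns \emph{pieces}.  Divide the indices of each piece into $m$
  \emph{blocks} of $m$ consecutive indices.  All blocks but the first
  and last are \emph{inner}.

  The cards of a piece that share an index can be dealt in at most eight
  ways.  Call the piece \emph{typical} if, in every block, the number of
  indices dealt in each way is within $m^{2/3}$ of its mean.  A piece is
  atypical with probability at most $16me^{-2m^{1/3}}=o(1)$.  By
  Markov's inequality, generically all but $o(n)$ cards lie in typical
  pieces.  The error terms below are uniform over these pieces.

  Suppose that in each inner block of some row, Alice has $am+o(m)$
  cards not yet assigned to a game and Bob has $bm+o(m)$.  Let
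  $0\le\sigma<b$.  From each inner block Bob keeps
  $\lfloor\sigma m\rfloor$ cards as \emph{spares}, and he assigns the
  rest to play against Alice's cards in the next lower block of that
  row.  By part (b) of the Chain Lemma, they can defeat
  $\phi(b-\sigma)m-o(m)$ such cards.  The blocks near the two ends hold
  only $o(N)$ cards.  So in this row
  \begin{equation}\label{row}
    \begin{gathered}
      \text{Bob keeps $\sigma N-o(N)$ spares, and}\\
      \text{at most $\max\{0,\,a-\phi(b-\sigma)\}N+o(N)$ of Alice's
        cards stay unassigned.}
    \end{gathered}
    \tag{$*$}
  \end{equation}
  Since any two cards defeat any one, it is enough for Bob to finish
  with twice as many spares as Alice has unassigned cards in the whole
  deck.

  \strong{Below the golden ratio.}  If $0<r<\phi$, apply \eqref{row} to
  every row of every typical piece, with $a=p$, $b=q$ and
  $\sigma=q-p/\phi>0$.  Bob has $\sigma n-o(n)$ spares against $o(n)$
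  cards, which is enough.

  \strong{Patterns raise the threshold.}  Let $\tau<1$.  By the
  Splitting Lemma, moving cards from Alice to Bob preserves the property
  that his hand defeats hers.  So we may take $r=\phi+(1-\tau)/100$.
  Then $p>0.618$ and $0.38<q<0.39$.  Before using \eqref{row}, Bob sets
  up the following games from the Bargain Lemma.  He does so in each
  block of each typical pattern, whenever the adjacent block he needs
  exists.

  \emph{In a wheel}, number all three rows in increasing order.  He uses
  position (b) and its two rotations $m/9$ times each, taking Alice's
  cards from this block and his own from the next.

  \emph{In a tower}, Alice holds at least $9m/40$ whole triangles of the
  block, since $p^3>9/40$.  He uses position (c) on this many, taking
  $m/8$ of his cards from each row of the next block.

  \emph{In a ladder}, Alice holds both $x_i$ and $y_i$ for at least
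  $m/4$ indices of the block, since $p^2>1/4$.  He uses position (d)
  with $s=m/4$, taking his cards from the next higher block of $X$.
  Also, since $pq>1/6$, he can choose $m/6$ indices of the block for
  which Alice holds $x_i$ and he holds $y_i$.  For each of these he
  forms position (a).  His cards are $y_i$ and another card of $Y$ from
  this block.  Hers are $x_i$ and two cards from the next lower block
  of $Y$.

  From each inner block of a row, these games take $\alpha m$ of Alice's
  cards and $\beta m+O(1)$ of Bob's, as in the table.  They take no more
  from an end block.
  \begin{center}
    \renewcommand{\arraystretch}{1.15}
    \begin{tabular}{l|c|c|c}
      Row & $\alpha$ & $\beta$ & $\sigma=\alpha/\phi-\beta$\\ \hline
      cut from the chain & $0$ & $0$ & $0$\\
      in a wheel & $5/9$ & $1/3$ & $>0.010$\\
      in a tower & $9/40$ & $1/8$ & $>0.014$\\
      $X$ in a ladder & $1/4+1/6$ & $1/4$ & $>0.007$\\
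      $Y$ in a ladder & $1/4+1/3$ & $1/3$ & $>0.027$
    \end{tabular}
  \end{center}
  Always $\alpha<p$ and $\beta<q$, so the games can be made disjoint:
  choose the triangles and the pairs $\{x_i,y_i\}$ first, and then the
  remaining cards arbitrarily.

  Now apply \eqref{row} with $a=p-\alpha$, $b=q-\beta$ and $\sigma$ from
  the table.  We have $\sigma<b$ because $\alpha/\phi<0.37<q$, and in
  every row
  \[
    a-\phi(b-\sigma)=p-\phi q=(r-\phi)q<0.004(1-\tau).
  \]
  So at most $0.004(1-\tau)n+o(n)$ of Alice's cards stay unassigned.  On
  the other hand, the chain in the Main Lemma has at most
  $(\tau+o(1))n$ cards, so the typical patterns contain at least
  $(1-\tau)n-o(n)$.  In each pattern the average of $\sigma$ over the
  rows exceeds $0.01$.  Bob therefore has at least
  $0.01(1-\tau)n-o(n)$ spares, which is enough.

  \strong{Short chains.}  Next let $1\le r<\tau^{-1/3}/30$.  Then
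  $q\ge1/(2r)$, so $q^3>3375\tau$.  Let $w$ be the size of the longest
  chain, put $D=\lfloor qn/8\rfloor$, and let $d(x)$ be the number of
  cards in the deck that beat $x$.  Among any $s$ cards, one is beaten
  by at least $(s-1)/2$ of the others.  Hence, for every positive
  integer $E$, fewer than $2E$ cards have $d(x)<E$.

  For $j\ge0$, let $A_j$ consist of Alice's cards with
  $2^jD\le d(x)<2^{j+1}D$, so that $|A_j|\le2^{j+2}D$.  Bob divides his
  cards independently at random, putting each into $B_j$ with
  probability $2^{-j/2}/7$ and otherwise keeping it as a spare.  These
  probabilities sum to less than $0.49$.  Generically, then, he has more
  than $qn/2\ge4D$ spares, and these defeat Alice's cards with $d(x)<D$.

  By the Recycling Lemma, $B_j$ defeats $A_j$ if each card of $A_j$ is
  beaten by at least $2^{j/2}\sqrt{8Dw}$ cards of $B_j$.  If
  $d(x)\ge2^jD$, the number of cards of $B_j$ that beat $x$ is binomial
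  with mean at least $2^{j/2}qD/7$.  Moreover,
  \[
    \frac{8Dw}{(qD/7)^2}\longrightarrow\frac{3136\,\tau}{q^3}<1.
  \]
  The mean thus exceeds the requirement by at least a positive constant
  times $n$.  By Hoeffding's inequality and a union bound over the $n$
  cards, generically every $B_j$ defeats $A_j$.  This completes (1).

  \strong{Random choices for the examples.}  In both examples some
  relations are prescribed and the rest are decided by independent fair
  coins, in the manner of Erd\H{o}s and Moser~\cite{EM}.  Put
  $t=\lceil3\log_2n\rceil$.  Consider the event that some $t$ cards all
  beat some other $t$ cards, with all $t^2$ of these relations decided
  by coins.  Its probability is at most $n^{2t}2^{-t^2}=o(1)$, and we
  fix an outcome in which it does not occur.

  \strong{Decks with threshold $\phi/\tau$.}  The case $\tau=1$ is
  covered by (1), so let $0<\tau<1$.  Take a chain $C$ of
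  $\lfloor\tau n\rfloor$ cards, and let each card in the remaining set
  $S$ beat all of $C$.  Decide the relations within $S$ by coins.  Then
  $S$ contains no chain of $2t$ cards, so the longest chain in the deck
  has $(\tau+o(1))n$ cards.

  By (1) we need only consider $\phi\le r<\phi/\tau$.  Choose
  $\varepsilon>0$ such that
  \[
    (r-\phi)\tau<\phi(1-\varepsilon)(1-\tau).
  \]
  Bob marks each of his cards in $S$ independently with probability
  $\varepsilon$.  By the argument for short chains, applied to the deck
  $S$, the marked cards generically defeat all the other cards of $S$,
  and in particular Alice's.  Cut $C$ into rows and apply \eqref{row}
  with $a=p$, $b=q$ and $\sigma=0$.  This leaves Alice a chain of at
  most $(r-\phi)q\tau n+o(n)$ unassigned cards.  Bob has
  $(1-\varepsilon)q(1-\tau)n+o(n)$ unmarked cards in $S$, and they
  defeat this chain by part (b) of the Chain Lemma.

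  \strong{Decks where ratios above $2\tau^{-1/2}$ suffice.}  Let
  $\tau=k^{-2}$.  Take disjoint chains $C_1,\dots,C_k$ of
  $\lfloor n/k^2\rfloor$ cards each, and let every card in their union
  $H$ beat every card outside $H$.  Decide the other relations by coins.
  If a chain contained $2t$ cards from each of two different $C_i$, then
  comparing the upper and lower halves of these $4t$ cards would give
  $t$ cards from one that beat $t$ from the other.  This is excluded, as
  is a chain of $2t$ cards outside $H$.  So the longest chain has
  $\tau n+O(\log n)$ cards.

  Alice plays the cards she was dealt in $C_1$ from lowest to highest,
  then those in $C_2$, and so on.  Bob can win a battle only by playing
  a card of $H$.  So the number of cards of $H$ in his hand never
  exceeds its initial value, which is generically $(q/k+o(1))n$.  A card
  he captures during a pass cannot win later in that pass.  He therefore
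  wins at most $(q/k+o(1))n$ battles in each pass, and at most
  $(q+o(1))n$ in all.  If all the passes were completed, he would lose
  at least $(p/k-q-o(1))n$ battles.  When $r>2k$, this is more than the
  $(q+o(1))n$ cards he was dealt, so he runs out first.
\end{proof}

\section*{Further directions}

For $0<\tau\le1$, consider all sequences of decks whose longest chain
has $(\tau+o(1))n$ cards.  Those least favorable to Alice have threshold
exactly $\phi/\tau$.  The most favorable ones are less well understood.
Let $\rho(\tau)$ be the infimum of the ratios at which she generically
has a winning strategy for at least one such sequence.  The Main Theorem
gives $\rho(\tau)=\phi+\Theta(1-\tau)$ as $\tau\to1$, and
\[
  \tfrac1{30}\,\tau^{-1/3}\le\rho(\tau)\le2\tau^{-1/2}
  \qquad\text{for }\tau=\tfrac14,\tfrac19,\tfrac1{16},\dots.
\]
We have not tried to optimize the constants.  The exponent $1/3$ comes
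from the square root in the Recycling Lemma, whose strategy makes no use
of Bob's knowledge of the cards still in Alice's hand.

\begin{problem*}
  Find the order of growth of $\rho(\tau)$ as $\tau\to0$, and the decks
  most favorable to Alice when $\tau$ is close to one.
\end{problem*}

\end{document}
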